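# How Many Weights Does It Take to Flatten a Geometric On-Line Algorithm?

Claude

*Autonomous unpublished manuscript*

## Abstract

Geodesic gradient descent is ordinary gradient descent seen through a link function only when the parameter space is flat. We ask how many unconstrained weights ordinary gradient descent needs in order to imitate it on a curved space, along all learning curves of length at most $L$. For compact spaces there are exactly two possibilities. If the universal cover is contractible, twice the dimension suffices for every $L$. Otherwise the number of weights grows linearly in $L$. For the unit $n$-sphere and high accuracy we determine the rate up to the factor $n/(n-1)$. We also give a mistake bound version for the sphere. With too few weights, an arbitrarily slow target can leave gradient descent at the maximal loss for ever, whatever the parametrisation and the learning rates.

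**Keywords:** on-line algorithms, link functions, overparametrisation, Riemannian geometry, loop spaces

## 1. Introduction

The subject of this paper is the *explicit update* on an $n$-dimensional Riemannian manifold $\mathbf M$,

$$w_{t+1}=\operatorname{Exp}_{w_t}V_t,\qquad V_t=-\eta\operatorname{grad}\mathcal L_t(w_t). \tag{1}$$

Here $\mathcal L_t$ is the loss in round $t$ and $\eta$ is the learning rate. The geodesic segments joining the iterates form the *learning curve*, whose length is $\sum_t\|V_t\|$.

Krakowski, Mahony, Williamson and Warmuth (n.d.) proved a mistake bound for (1) and interpreted it in terms of this curve. They also determined when (1) is Euclidean gradient descent in coordinates given by an invertible *link function*. The link must be an isometry, so the metric must be flat (their Proposition 10 and Corollary 11). Their first curved example, the unit sphere, is thereby excluded.

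Later work has relaxed the notion of a link. Amid and Warmuth (2020) reparametrised mirror flows as gradient flows, and Ghai et al. (2022) and Barakat et al. (2026) obtained regret bounds in discrete time. Li et al. (2022) used Nash's embedding theorem to show that finitely many extra weights always suffice for a mirror flow. These results concern convex parameter sets.

For spheres and rotation groups one often writes $w=q(\theta)$ with $\theta\in\mathbb R^N$. Lezcano-Casado (2019) observed that the usual choices of $q$ degrade away from the initial point, and proposed changing $q$ during learning. Wiedmann et al. (2025) constructed overparametrisations of the special unitary group with no singular points, but noted that the weights may escape to infinity. In robotics, Gottlieb (1986) and Baker and Wampler (1988) found topological obstructions to tracking all orientations with a redundant arm. These are the closest precedents for our lower bounds. As far as we know, none of these works relates the number of weights to the distance over which they remain usable.

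We determine that relation. Let $N_\varepsilon(L)$ be the least number of weights with which gradient descent reproduces every small step of (1), to relative accuracy $\varepsilon$, along all learning curves of length at most $L$. On the unit sphere we prove

$$(n-1)\left\lceil\frac{(1-\varepsilon)L}{\pi}\right\rceil+1\;\le\;N_\varepsilon(L)\;\le\;n\left(\left\lfloor\frac L\pi\right\rfloor+1\right)+1. \tag{2}$$

Thus, at high accuracy, each half turn of learning costs between $n-1$ and $n$ weights. For a general compact manifold we show that $N_\varepsilon(L)$ is either bounded or of exact order $L$, and that topology alone decides which.

Section 2 collects the facts we quote. Section 3 defines wide links, gives examples and states the main results. The lower and upper bounds are proved in Sections 4 and 5. Section 6 turns them into statements about total loss.

## 2. Manifolds and Spaces of Paths

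Throughout, $\mathbf M$ is smooth, connected and complete, and $w_0\in\mathbf M$ is fixed. It is *aspherical* if its universal cover is contractible. We write $\Omega(w_0,B)$ for the space of paths $[0,1]\to\mathbf M$ from $w_0$ to a set $B$, and $\Omega\mathbf M=\Omega(w_0,w_0)$. Evaluation at the end point is a fibration. Hence, if $B$ is contractible and $p\in B$, the inclusion $\Omega(w_0,p)\subset\Omega(w_0,B)$ is an isomorphism on homology.

Homology is taken with coefficients in a field $\mathbb F$. A $j$-manifold has no homology above degree $j$, and an open subset of $\mathbb R^N$, $N\ge1$, has none in degrees $N$ and above.

For a simply connected manifold $X$, concatenation of loops makes $H_*(\Omega X)$ a connected graded Hopf algebra of countable dimension. For $n\ge2$, the algebra $H_*(\Omega\mathbf S^n)$ is polynomial on one generator of degree $n-1$ (Bott and Samelson, 1953). We need two algebraic facts.

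* A connected graded Hopf algebra is a free module over each of its Hopf subalgebras (Milnor and Moore, 1965, Theorem 4.4).
* A finite-dimensional connected graded Hopf algebra is a Poincaré algebra. In particular, its free modules are injective, and the elements of the algebra annihilated by all elements of positive degree lie in its top degree (Margolis, 1983, Chapter 12).

Finally, we use the theorem of Nash (1954) and Kuiper (1955). If a compact Riemannian manifold, possibly with boundary, embeds smoothly in $\mathbb R^N$ with positive codimension, then it has an isometric $C^1$ embedding in $\mathbb R^N$. Smoothing gives smooth embeddings whose induced metrics are uniformly as close to the given metric as we wish.

## 3. Wide Link Functions

This section extends the notion of a link function to more than $n$ weights. Since the map will no longer be invertible, we write it in the direction from weights to parameters.

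### 3.1 Imitation of the explicit update

Let $q\colon\mathbb R^N\to\mathbf M$ be smooth, with $q(0)=w_0$. By the chain rule, gradient descent on $\mathcal L_t\circ q$ is

$$\theta_0=0,\qquad\theta_{t+1}=\theta_t+Dq(\theta_t)^*V_t, \tag{3}$$

where $V_t=-\eta\operatorname{grad}\mathcal L_t(q(\theta_t))$ and the star denotes the adjoint. The losses are arbitrary, so we allow $V_t$ to be any tangent vector at $q(\theta_t)$. A finite sequence (3) is called a *run*. Its *length* is $\sum_t\|V_t\|$ and its *mesh* is $\max_t\|V_t\|$.

**Definition 1** *Let $0<\varepsilon<1$ and $L>0$. The map $q$ is an $(\varepsilon,L)$-link if there is $\delta>0$ such that each step of each run of length at most $L$ and mesh at most $\delta$ satisfies*

$$\operatorname{dist}\big(q(\theta_{t+1}),\operatorname{Exp}_{q(\theta_t)}V_t\big)\le\varepsilon\|V_t\|. \tag{4}$$

*The least $N$ for which such a link exists is denoted by $N_\varepsilon(L)$.*

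For a diffeomorphism $q$ and $\varepsilon=0$, condition (4) is the equivalence of algorithms in Definition 3 of Krakowski et al.

**Example 1 (Flat spaces)** If $\mathbf M$ is flat, then $q=\operatorname{Exp}_{w_0}$ is a local isometry. The left side of (4) vanishes, so $n$ weights serve for all $L$. ▷

The next example is a finite version of the parallel transport map of Terng and Thorbergsson (1995).

**Example 2 (Rotations and the sphere)** Give $SO(n+1)$ the bi-invariant metric with $\|a\|^2=\frac12\operatorname{tr}a^{\mathrm T}a$, and identify tangent vectors with skew matrices by right translation. On skew matrices this norm dominates the operator norm. For skew $\theta^1,\dots,\theta^m$ put

$$q(\theta)=e^{a_1}\cdots e^{a_m},\qquad a_j=\theta^j/\sqrt m.$$

With $\phi(z)=(e^z-1)/z$ and the orthogonal maps $O_j=\operatorname{Ad}(e^{a_1}\cdots e^{a_{j-1}})$, we have

$$Dq(\theta)\dot\theta=m^{-1/2}\sum_jO_j\,\phi(\operatorname{ad}a_j)\,\dot\theta^j.$$

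The eigenvalues of $\operatorname{ad}a_j$ are $i\lambda$ with $|\lambda|\le2\|a_j\|$, and $1-\lambda^2/12\le|\phi(i\lambda)|^2\le1$. A step $V$ therefore changes each $a_j$ by at most $\|V\|/m$. Along a run of length at most $L$ we get $\|a_j\|\le L/m$ and

$$\|Dq\,Dq^*-I\|\le L^2/(3m^2).$$

Let $c(s)=q(\theta+sDq^*V)$ and $Y=\dot c\,c^{-1}$. Duhamel's formula gives $\|\ddot c\|\le\|V\|^2$. Since $\dot Y$ is the skew part of $\ddot c\,c^{-1}$, also $\|\dot Y\|\le\|V\|^2$. The curve $e^{-sV}c(s)$ has speed $\|Y(s)-V\|$, so the left side of (4) is at most

$$\Big(\frac{L^2}{3m^2}+\frac{\|V\|}2\Big)\|V\|.$$

Hence $m=\lceil L/\sqrt\varepsilon\,\rceil$ factors give an $(\varepsilon,L)$-link at the identity, with $\delta=\varepsilon$.

The projection $SO(n+1)\to\mathbf S^n$ is a Riemannian submersion. It sends horizontal geodesics to geodesics and does not increase distances, so composing with it gives a link for the sphere. ▷

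**Remark 2** *It matters that $q$ is defined on all of $\mathbb R^N$, as it is for exponentials, Cayley transforms and products of plane rotations. The map $\theta/\|\theta\|$ on $\mathbb R^{n+1}\setminus\{0\}$, started at a unit vector, satisfies (4) for any $L$ once $\delta$ is small. Our lower bounds show that no fixed number of extra weights can replace its one singular point.*

### 3.2 The number of weights

**Theorem 3** *Let $0<\varepsilon<1$ and $L>0$.*

*i) If $\mathbf M$ is aspherical, then $N_\varepsilon(L)\le2n$.*

*ii) If $\mathbf M$ is not aspherical, then $N_\varepsilon(L)\ge(1-\varepsilon)L/\ell$, where $\ell>0$ depends only on $\mathbf M$ and $w_0$.*

*iii) If the sectional curvature is at most $\kappa$, where $\kappa\ge0$, then*

$$N_\varepsilon(L)\le n\big(\lfloor\sqrt\kappa\,L/\pi\rfloor+1\big)+1.$$

The upper bounds do not depend on $\varepsilon$. By rescaling, the next result shows that part *iii)* is nearly sharp in dimension, curvature and length simultaneously.

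**Theorem 4** *The bounds (2) hold for the unit sphere $\mathbf S^n$, $n\ge2$.*

Krakowski et al. treat non-positive and non-negative curvature separately, and the two cases also differ here.

**Corollary 5** *In non-positive sectional curvature, $n+1$ weights suffice for all $\varepsilon$ and $L$. For a compact manifold of non-negative sectional curvature and fixed $\varepsilon$, the number $N_\varepsilon(L)$ is bounded if the metric is flat, and is $\Theta(L)$ as $L\to\infty$ otherwise.*

**Proof** The first claim is part *iii)* with $\kappa=0$. In the second case, the universal cover is the Riemannian product of a Euclidean space and a compact manifold (Cheeger and Gromoll, 1971). It is contractible exactly when the compact factor is a point, that is, when the metric is flat. Now apply Theorem 3. ■

## 4. Lower Bound on the Number of Weights

Suppose that many learning curves end at the same parameter $p$. The corresponding weights all lie in $q^{-1}(p)$. We show that these weights retain the homology of the family of curves, which forces $q^{-1}(p)$ to have large dimension.

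### 4.1 What the weights must remember

**Definition 6** *A degree $d$ is visible at length $\Lambda$ if there are a point $p$, a compact space $Z$ and a continuous family $\gamma\colon Z\to\Omega(w_0,p)$ of $\Lambda$-Lipschitz paths such that $\gamma_*$ is non-zero on $H_d(Z)$ for some field.*

**Lemma 7** *Let $\gamma$ be such a family, and let $q\colon\mathbb R^N\to\mathbf M$ be continuous with $q(0)=w_0$. Let $F\subset\mathbb R^N$, and let $B\subset\mathbf M$ be a contractible set containing $p$ and $q(F)$. Suppose that $\Theta$ is a continuous family of paths from $0$ to $F$, indexed by $Z$, and that $q\circ\Theta$ and $\gamma$ are homotopic as maps $Z\to\Omega(w_0,B)$. Then $H_d(F)\ne0$.*

**Proof** Define $\sigma\colon F\to\Omega(w_0,B)$ by $\sigma(\theta)(\tau)=q(\tau\theta)$. Deform each path $\Theta_z$ linearly to the segment with the same end points. This shows that $q\circ\Theta$, and hence $\gamma$, is homotopic to $z\mapsto\sigma(\Theta_z(1))$. The non-zero map $H_d(Z)\to H_d(\Omega(w_0,B))$ therefore factors through $H_d(F)$. ■

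**Proposition 8** *If $d$ is visible at a length $\Lambda<(1-\varepsilon)L$, then $N_\varepsilon(L)\ge n+d$.*

**Proof** Let $q$ be an $(\varepsilon,L)$-link with $N$ weights, and let $\gamma$ be as in Definition 6. We use gradient descent to lift $\gamma$.

Choose an integer $T$ such that $\Lambda/((1-\varepsilon)T)$ is smaller than $1$, than $\delta$, and than the injectivity radius at every point within distance $\Lambda+1$ of $w_0$. For $z\in Z$ and $\tau\in[0,1]$ define the targets

$$u_t=\gamma_z\big(\min\{t/T,\tau\}\big),\qquad t=0,1,2,\dots \tag{5}$$

Run (3) with $V_t=\operatorname{Exp}_{q(\theta_t)}^{-1}u_t$, and put $r_t=\operatorname{dist}(q(\theta_t),u_t)=\|V_t\|$. Then $r_0=0$, and (4) gives

$$r_{t+1}\le\varepsilon r_t+\operatorname{dist}(u_t,u_{t+1}).$$

By induction,

$$r_t\le\frac{\Lambda}{(1-\varepsilon)T},\qquad\sum_{j\le t}r_j\le\frac\Lambda{1-\varepsilon}<L.$$

These bounds ensure at each stage that $V_t$ is defined and that (4) applies. Every $\theta_t$ is continuous in $(z,\tau)$.

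The run leading to $\theta_t$ has length less than $L$, so any sufficiently small step $V$ may be appended to it. Letting $V\to0$ along rays in (4) yields

$$\|Dq(\theta_t)Dq(\theta_t)^*-I\|\le\varepsilon. \tag{6}$$

In particular $\|\theta_{t+1}-\theta_t\|\le\sqrt2\,r_t$. For $t\ge T$ the target is constant and $r_{t+1}\le\varepsilon r_t$. Hence $\theta_t$ converges, uniformly in $(z,\tau)$, to a continuous limit $\Theta_z(\tau)$ with

$$\Theta_z(0)=0,\qquad q(\Theta_z(\tau))=\gamma_z(\tau).$$

Inequality (6) passes to the limit, so $Dq$ is onto at $\Theta_z(\tau)$.

Let $F$ be the set of points of $q^{-1}(p)$ at which $Dq$ is onto. It is a manifold of dimension $N-n$. Lemma 7 with $B=\{p\}$ gives $H_d(F)\ne0$, and so $N-n\ge d$. ■

### 4.2 The unit sphere

On the sphere we use the classical cycles made of meridians.

**Lemma 9** *On $\mathbf S^n$, $n\ge2$, the degree $(n-1)m$ is visible at length $m\pi$ for every integer $m\ge0$.*

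**Proof** For $m=0$ take the constant path. For a unit tangent vector $v$ at $w_0$, let $\mu_v$ be the meridian from $w_0$ to $-w_0$ in direction $v$. A bar will denote reversal of a path. Take $Z=(\mathbf S^{n-1})^m$ and

$$\gamma_{(v_1,\dots,v_m)}=\mu_{v_1}*\bar\mu_{v_2}*\mu_{v_3}*\cdots,$$

with $m$ factors, traversed at constant speed $m\pi$.

Fix $v_0$. The loops $\chi(v)=\mu_v*\bar\mu_{v_0}$ sweep out the sphere with degree $\pm1$, so they represent a generator $x$ of $H_{n-1}(\Omega\mathbf S^n)$. The reversed loops represent $-x$.

Insert $\bar\mu_{v_0}*\mu_{v_0}$ at every visit of $\gamma$ to $-w_0$. This deforms the family to $\chi(v_1)*\bar\chi(v_2)*\chi(v_3)*\cdots$, followed by the fixed path $\mu_{v_0}$ if $m$ is odd. Appending a fixed path is a homotopy equivalence. The fundamental class of $Z$ is thus sent to $\pm x^m\ne0$. ■

Proposition 8 with $m=\lceil(1-\varepsilon)L/\pi\rceil-1$ now gives the lower bound in Theorem 4.

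### 4.3 General parameter spaces

For compact simply connected manifolds, the next statement follows from Serre (1951) and Gromov (1978). In general the universal cover may have infinitely generated homology. We handle this by adapting the idea of the depth theorem of Félix et al. (1989).

**Proposition 10** *If $\mathbf M$ is not aspherical, there is $\ell>0$ such that, for every integer $m\ge0$, some degree $d\ge m$ is visible at length $m\ell$.*

**Proof** Let $X$ be the universal cover. It is simply connected and not contractible, so it has non-zero reduced homology over some field $\mathbb F$. Put $A=H_*(\Omega X)$, and let $A^+$ be its part of positive degree. We identify $\Omega X$ with the component of the constant loop in $\Omega\mathbf M$.

The algebra $A$ is non-zero in arbitrarily high degrees, by Serre's argument. Otherwise the tensor product of the top non-zero groups of $H_*(X)$ and of $A$ would survive in the spectral sequence of the path fibration, whose total space is contractible.

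We claim that $A$ has a finitely generated subalgebra of infinite dimension. Suppose that it does not.

*Step 1: $\operatorname{Ext}_A(\mathbb F,Q)=0$ for every free graded $A$-module $Q$ generated in non-negative degrees.* Every element of $A$ lies in a finite-dimensional graded subcoalgebra. Under our supposition, $A$ is therefore an increasing union of finite-dimensional Hopf subalgebras $A_1\subset A_2\subset\cdots$. Their top degrees $b_i$ tend to infinity.

By the facts in Section 2, $Q$ is free, and hence injective, over $A_i$. Thus $\operatorname{Ext}^s_{A_i}(\mathbb F,Q)=0$ for $s>0$. Moreover, $\operatorname{Hom}_{A_i}(\mathbb F,Q)\subset Q$ lies in degrees at least $b_i$.

Fix an internal degree $r$. The bar cochain complex of degree $r$ maps $(A_i^+)^{\otimes s}\to Q$, $s\ge0$, is acyclic once $b_i>r$. The corresponding complex for $A$ is the inverse limit of these complexes under surjective restriction maps. It is therefore acyclic too.

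*Step 2: passage to chains.* Let $C$ be the augmented algebra of singular chains on the Moore loops of $X$, so that $H(C)=A$. Let $C^+$ be its augmentation ideal. For a differential graded left $C$-module $Y$, consider the bar cochain complex

$$\mathsf R(Y)=\prod_{s\ge0}\operatorname{Hom}\big((C^+[1])^{\otimes s},Y\big).$$

The functor $\mathsf R$ is exact because $\mathbb F$ is a field. The filtration by $s$ is complete and exhaustive, and the second page of its spectral sequence is $\operatorname{Ext}_A(\mathbb F,H(Y))$.

A map of complete, exhaustively filtered complexes that is an isomorphism on some page is an isomorphism on homology (Weibel, 1994, Theorem 5.5.11). Hence $\mathsf R$ preserves quasi-isomorphisms. By Step 1, $\mathsf R(Y)$ is acyclic whenever $H(Y)$ is free over $A$ on generators of non-negative degree. On the other hand, $\mathsf R(\mathbb F)$ is not acyclic, since its term with $s=0$ splits off with zero differential.

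*Step 3: the contradiction.* Triangulate $X$. Let $E_j$ be the space of Moore paths from the base point to the $j$-skeleton, with $E_{-1}=\emptyset$. Loops act on $E_j$ by concatenation. Trivialising the path fibration over each simplex shows that $H_*(E_j,E_{j-1})$ is a free $A$-module, with one generator of degree $j$ for each $j$-simplex.

By Step 2 and induction on $j\le n$, the complex $\mathsf R(C_*(E_n))$ is acyclic. But $E_n$ is the whole path space and is contractible. The augmentation $C_*(E_n)\to\mathbb F$ is thus a quasi-isomorphism of $C$-modules, so $\mathsf R(\mathbb F)$ is acyclic. This contradiction proves the claim.

Now choose finitely many homogeneous elements of $A^+$ that generate an infinite-dimensional subalgebra. For each $m\ge1$, some product of $m$ of them, with repetitions allowed, is non-zero. Its degree is at least $m$.

Each generator is carried by a compact family of loops. After replacing these loops by sufficiently fine broken geodesics, we may assume that they are all $\ell$-Lipschitz for a single $\ell$. Concatenation of $m$ such families gives $m\ell$-Lipschitz loops carrying the product. The case $m=0$ is again given by the constant path. ■

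Take $m=\lceil(1-\varepsilon)L/\ell\rceil-1$. Proposition 8 gives $N_\varepsilon(L)\ge n+m\ge(1-\varepsilon)L/\ell$, which is Theorem 3 *ii)*.

## 5. Upper Bound on the Number of Weights

We build links in two stages. First we find a contractible space over $\mathbf M$, together with a potential $\rho$ that measures how much of the length budget has been spent. Then we embed that space in $\mathbb R^N$. Li et al. (2022) also use an isometric embedding to obtain a Euclidean gradient method. The additional task here is to keep the lifted learning curves inside a region over which the construction is regular.

### 5.1 Links from potentials

**Lemma 11** *Let $P$ be a contractible manifold that embeds smoothly in $\mathbb R^N$, where $N>\dim P$. Let $\psi\colon P\to\mathbf M$ be a submersion and $\rho\colon P\to\mathbb R$ a smooth function, with $\psi(p_0)=w_0$ and $\rho(p_0)=0$. Suppose that*

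*a) the set $\{\rho\le L'\}$ is compact for some $L'>L$; and*

*b) whenever $d\rho_p=\xi\circ D\psi_p$ for a covector $\xi$, we have $\|\xi\|\le1$.*

*Then $N_\varepsilon(L)\le N$ for every $\varepsilon\in(0,1)$.*

**Proof** Decrease $L'$ slightly so that it is a regular value. Then $K=\{\rho\le L'\}$ is a compact manifold with boundary. Fix $c>1$ with $c^2L<L'$.

*A metric on $P$.* At every $p$, the map $D\psi_p$ has a right inverse $h_p$ with $\|d\rho\circ h_p\|\le1$. Indeed, if $d\rho$ vanishes on $\ker D\psi_p$, then by *b)* any right inverse will do. Otherwise choose $Y\in\ker D\psi_p$ with $d\rho(Y)=1$, and replace any right inverse $h_p$ by $V\mapsto h_pV-d\rho(h_pV)Y$.

Among right inverses, the condition $\|d\rho\circ h\|<c$ is open and convex. A partition of unity therefore gives a smooth field $h$ satisfying it everywhere.

Choose a metric on $P$ for which $h$ is isometric and its image is orthogonal to $\ker D\psi$. Then $D\psi^*=h$, and so

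$$\|D\psi\,D\psi^*-I\|<\varepsilon/2,\qquad\|d\rho\circ D\psi^*\|<c. \tag{7}$$

On $K$, these inequalities persist under uniformly small changes of the metric.

*The link.* By the Nash–Kuiper theorem, we can embed $K$ smoothly in $\mathbb R^N$ so that (7) holds for the induced metric and $p_0$ is the origin. Identify $\Sigma=\{\rho<L'\}$ with its image. Let $\Pi\colon U\to\Sigma$ be the normal projection of a tubular neighbourhood, and let $W\subset U$ be a compact neighbourhood in $\mathbb R^N$ of $K_1=\{\rho\le c^2L\}$.

Since $P$ is a contractible manifold, the restriction of $\Pi$ to a slightly larger compact neighbourhood extends to a continuous map $\mathbb R^N\to P$. Smooth this map without changing it on $W$, and let $q$ be its composition with $\psi$.

*Runs stay near $K_1$.* On $U$ put $\nu(\theta)=\theta-\Pi(\theta)$ and $\tilde\rho=\rho\circ\Pi$. At points of $K_1$, the map $D\Pi$ is the orthogonal projection onto the tangent space of $\Sigma$. There $Dq^*=D\psi^*$ takes values in that tangent space, and so $D\nu\,Dq^*=0$.

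For small $a>0$, the set

$$W_a=\{\theta\in U:\ \tilde\rho(\theta)\le c^2L,\ \|\nu(\theta)\|\le a\}$$

is compact and lies in the interior of $W$. By (7) and smoothness, we may choose $a$ and a constant $C$ so that on $W_a$

$$\|Dq\,Dq^*-I\|\le\varepsilon/2,\qquad\|d\tilde\rho\circ Dq^*\|\le c,\qquad\|D\nu\,Dq^*\|\le C\|\nu\|.$$

Let $\theta\in W_a$ and $\theta'=\theta+Dq(\theta)^*V$. For all sufficiently small $V$, uniformly in $\theta$, the segment from $\theta$ to $\theta'$ lies in $W$. After enlarging $C$, Taylor's formula gives

$$\begin{aligned}
\operatorname{dist}\big(q(\theta'),\operatorname{Exp}_{q(\theta)}V\big)&\le\tfrac\varepsilon2\|V\|+C\|V\|^2,\\
\tilde\rho(\theta')&\le\tilde\rho(\theta)+c\|V\|+C\|V\|^2,\\
\|\nu(\theta')\|&\le(1+C\|V\|)\,\|\nu(\theta)\|+C\|V\|^2.
\end{aligned}$$

Choose $\delta$ so that these estimates hold for $\|V\|\le\delta$, and so that

$$C\delta\le\min\{\varepsilon/2,\ c^2-c\},\qquad C\delta Le^{CL}\le a.$$

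Consider a run of length at most $L$ and mesh at most $\delta$. By induction, the last two estimates give $\tilde\rho(\theta_t)\le c^2L$ and $\|\nu(\theta_t)\|\le C\delta Le^{CL}\le a$. The run therefore stays in $W_a$, and the first estimate gives (4). ■

### 5.2 Two potentials

**Proof of Theorem 3 *i)*** Let $\psi\colon P\to\mathbf M$ be the Riemannian universal cover, with $p_0$ over $w_0$. Since $P$ is complete, smoothing half the distance from $p_0$ gives a smooth function $\rho$ with compact sublevel sets and $\|d\rho\|\le1$ (Gaffney, 1959). Subtract a constant so that $\rho(p_0)=0$. By Whitney's theorem $P$ embeds in $\mathbb R^{2n}$, and Lemma 11 applies. ■

For part *iii)* we use broken geodesics, as in Morse theory (Milnor, 1963). The usual energy function would require a number of segments quadratic in $L$. A high power mean of the segment lengths requires only a linear number.

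**Proof of Theorem 3 *iii)*** Let $R=\pi/\sqrt\kappa$, with $R=\infty$ if $\kappa=0$. By the conjugate point comparison theorem, every exponential map is non-singular on the open ball of radius $R$. Put $m=\lfloor L/R\rfloor+1$, fix $L'$ with $L<L'<mR$, and let

$$P=\{(v_1,\dots,v_m)\in(\mathcal T_{w_0}\mathbf M)^m:\ \|v_j\|<R\text{ for all }j\}.$$

This is a convex open subset of $\mathbb R^{nm}$.

A point of $P$ defines a broken geodesic with vertices $x_0=w_0,x_1,\dots,x_m$. Its $j$th segment is parametrised by $[0,1]$. The initial velocity $U_j^-$ of that segment is the parallel transport of $v_j$ along the preceding segments, and its final velocity is denoted by $U_j^+$.

The derivative of $(v_1,\dots,v_m)\mapsto(x_1,\dots,x_m)$ is block triangular with invertible diagonal blocks. The vertices are therefore local coordinates on $P$, and $\psi=x_m$ is a submersion.

For a positive integer $b$ and a number $\alpha>0$, define

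$$\rho=m\Big(\alpha^{2b}+\frac1m\sum_j\|v_j\|^{2b}\Big)^{1/(2b)}-m\alpha.$$

This function is smooth and vanishes at $p_0=0$. If $\rho\le L'$, then $\|v_j\|\le m^{1/(2b)}(\alpha+L'/m)$ for every $j$. For large $b$ and small $\alpha$ this bound is less than $R$, which proves condition *a)*.

The first variation formula reads

$$d\big(\tfrac12\|v_j\|^2\big)=\langle U_j^+,dx_j\rangle-\langle U_j^-,dx_{j-1}\rangle.$$

Suppose that $d\rho=\xi\circ D\psi$. Then the coefficient of $dx_j$ in $d\rho$ vanishes for $1\le j<m$, that is,

$$\|v_j\|^{2b-2}U_j^+=\|v_{j+1}\|^{2b-2}U_{j+1}^-.$$

Taking norms shows that all segments have the same length $l$. The coefficient of $dx_m$ then gives

$$\|\xi\|=l^{2b-1}\big(\alpha^{2b}+l^{2b}\big)^{1/(2b)-1}\le1.$$

This is condition *b)*, and Lemma 11 applies with $N=nm+1$. ■

The case $\kappa=1$ is the upper bound in (2). Theorems 3 and 4 are now proved.

## 6. Mistake Bounds for a Drifting Target

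A parametrisation might fail to imitate (1) and still learn well. This section shows that on the sphere essentially the same threshold governs the total loss.

Let $n\ge2$. A sequence $u_0=w_0,u_1,u_2,\dots$ in $\mathbf S^n$ is an *$(L,s)$-drift* if the distances $\operatorname{dist}(u_t,u_{t+1})$ are each at most $s$ and sum to at most $L$. The loss in round $t$ is

$$\mathcal L_t(w)=\tfrac12\|w-u_t\|^2=1-\langle w,u_t\rangle\in[0,2].$$

**Theorem 12** *Let $L>0$ and $m=\lfloor L/\pi\rfloor$.*

*i) Suppose that $1\le N\le(n-1)m$. For every smooth $q\colon\mathbb R^N\to\mathbf S^n$ with $q(0)=w_0$, every schedule of learning rates and every $s>0$, there is an $(L,s)$-drift on which gradient descent has loss $2$ in all but finitely many rounds.*

*ii) Suppose that $N=n(m+1)+1$. There is a smooth $q\colon\mathbb R^N\to\mathbf S^n$ such that, for all sufficiently small $s$, gradient descent with $\eta=1$ has total loss at most $2sL$ on every $(L,s)$-drift. The explicit update (1) obeys the same bound.*

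**Proof** *i)* Take the family $\gamma$ of Lemma 9, with common end point $p$, and an integer $T\ge m\pi/s$. Each sequence (5) is then an $(L,s)$-drift with $u_T=\gamma_z(\tau)$.

Let $\Theta_z(\tau)$ be the weight vector $\theta_T$ that gradient descent produces on this drift. It is continuous in $(z,\tau)$. Also $\Theta_z(0)=0$, since all gradients vanish when the target stays at $w_0$.

Suppose that $q(\Theta_z(\tau))\ne-\gamma_z(\tau)$ for all $z$ and $\tau$. Moving along shortest arcs then gives a homotopy between $q\circ\Theta$ and $\gamma$ in $\Omega(w_0,B)$, where $B=\mathbf S^n\setminus\{-p\}$. By Lemma 7, the open set $q^{-1}(B)\subset\mathbb R^N$ has non-zero homology in degree $(n-1)m\ge N$. This is impossible.

Hence $q(\theta_T)=-u_T$ on one of these drifts. From round $T$ onwards its target is constant. The antipode of the target is a critical point of the loss, so the weights never move again and the loss stays equal to $2$.

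*ii)* Choose $L'$ with $L<L'<(m+1)\pi$, and $0<\varepsilon\le1/4$ with $L\le(1-2\varepsilon)L'$. The proof of Theorem 3 *iii)* gives an $(\varepsilon,L')$-link $q$ with $N$ weights. Let $2s\le\min\{\delta,\sqrt{6\varepsilon}\}$, and put $r_t=\operatorname{dist}(q(\theta_t),u_t)$.

The vector $V_t$ points towards $u_t$ and has norm $\sin r_t$. If $r_t\le2s$, the geodesic step leaves a distance $r_t-\sin r_t\le r_t^3/6\le\varepsilon r_t$ to $u_t$. By (4),

$$r_{t+1}\le2\varepsilon r_t+\operatorname{dist}(u_t,u_{t+1}).$$

As in Proposition 8, induction gives $r_t\le2s$ and $\sum_tr_t\le L/(1-2\varepsilon)\le\min\{L',2L\}$, so (4) applies throughout. The total loss is at most $\sum_tr_t^2/2\le2sL$. The same calculation holds for (1), where the left side of (4) is zero. ■

Part *i)* makes no assumption on the derivative of $q$, so it also covers parametrisations without singular points. Up to round $T$, its proof uses only that the weights depend continuously on the data and stay at $0$ while the target stays at $w_0$. Methods with momentum or continuous adaptive preconditioning are therefore also forced to make an antipodal prediction.

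## 7. Conclusion

Curvature decides whether the explicit update has an invertible link function. Once extra weights and a small error are allowed, the deciding property is asphericity. On every compact manifold without this property, the number of weights needed is proportional to the length of the learning curve. On the sphere the lower rate, $n-1$ weights per length $\pi$, is the rate at which the Morse index grows along a great circle.

We have not closed the gap between $n-1$ and $n$ in (2). The links of Section 5 are not explicit, and we give no estimate of their admissible step size. Example 2 supplies both for the sphere, at the price of more weights. Finally, our lower bounds concern the worst learning curve, and we do not know how many weights are needed to follow a random one with high probability.

## References

E. Amid and M. K. Warmuth. Reparameterizing mirror descent as gradient descent. In *Advances in Neural Information Processing Systems*, 2020.

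D. R. Baker and C. W. Wampler. On the inverse kinematics of redundant manipulators. *International Journal of Robotics Research*, 7(2):3–21, 1988.

A. Barakat, A. Kontogiannis, V. Pollatos, I. Panageas, and A. Varvitsiotis. Online learning on hidden-convex losses via algorithmic equivalence: optimal regret, geometric barrier, and bandit feedback. arXiv:2605.26373, 2026.

R. Bott and H. Samelson. On the Pontryagin product in spaces of paths. *Commentarii Mathematici Helvetici*, 27:320–337, 1953.

J. Cheeger and D. Gromoll. The splitting theorem for manifolds of nonnegative Ricci curvature. *Journal of Differential Geometry*, 6:119–128, 1971.

Y. Félix, S. Halperin, J.-M. Lemaire, and J.-C. Thomas. Mod $p$ loop space homology. *Inventiones Mathematicae*, 95:247–262, 1989.

M. P. Gaffney. The conservation property of the heat equation on Riemannian manifolds. *Communications on Pure and Applied Mathematics*, 12:1–11, 1959.

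U. Ghai, Z. Lu, and E. Hazan. Non-convex online learning via algorithmic equivalence. In *Advances in Neural Information Processing Systems*, 2022.

D. H. Gottlieb. Robots and fibre bundles. *Bulletin de la Société Mathématique de Belgique*, 38:219–223, 1986.

M. Gromov. Homotopical effects of dilatation. *Journal of Differential Geometry*, 13:303–310, 1978.

K. A. Krakowski, R. E. Mahony, R. C. Williamson, and M. K. Warmuth. A geometric view of non-linear on-line stochastic gradient descent. Manuscript, n.d.

N. H. Kuiper. On $C^1$-isometric imbeddings I, II. *Indagationes Mathematicae*, 17:545–556, 683–689, 1955.

M. Lezcano-Casado. Trivializations for gradient-based optimization on manifolds. In *Advances in Neural Information Processing Systems*, 2019.

Z. Li, T. Wang, J. D. Lee, and S. Arora. Implicit bias of gradient descent on reparametrized models: on equivalence to mirror descent. In *Advances in Neural Information Processing Systems*, 2022.

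H. R. Margolis. *Spectra and the Steenrod Algebra*. North-Holland, 1983.

J. Milnor. *Morse Theory*. Princeton University Press, 1963.

J. Milnor and J. C. Moore. On the structure of Hopf algebras. *Annals of Mathematics*, 81:211–264, 1965.

J. Nash. $C^1$ isometric imbeddings. *Annals of Mathematics*, 60:383–396, 1954.

J.-P. Serre. Homologie singulière des espaces fibrés. *Annals of Mathematics*, 54:425–505, 1951.

C.-L. Terng and G. Thorbergsson. Submanifold geometry in symmetric spaces. *Journal of Differential Geometry*, 42:665–718, 1995.

C. A. Weibel. *An Introduction to Homological Algebra*. Cambridge University Press, 1994.

M. Wiedmann, D. Burgarth, G. Dirr, T. Schulte-Herbrüggen, E. Malvetti, and C. Arenz. On the convergence of the variational quantum eigensolver and quantum optimal control. arXiv:2509.05295, 2025.
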